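# On the Capacity of Compressive Sensing Channels: Patterns as States and Compound Secrecy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse codeword of length $n$ is observed once, in Gaussian noise, through an i.i.d. Gaussian matrix that has a linear number of rows and is unknown to the transmitter. Huleihel, Merhav and Shamai gave achievable rates for this channel. We prove capacity theorems as $n\to\infty$. First, when the sparsity pattern is an i.i.d. state unknown to the receiver and the radiated power is constrained, we find the Gel'fand–Pinsker capacity in single-letter form. The optimal auxiliary variable is the amplitude itself. Causal knowledge of the pattern is worth nothing, while non-causal knowledge is strictly useful. Second, we find a single-letter secrecy capacity for any finite sets of legitimate receivers and non-colluding eavesdroppers, with arbitrary sampling rates and noise levels, when the pattern is either controlled by the transmitter or known to nobody. No degradedness is assumed. Memoryless signaling is optimal for one legitimate receiver and one eavesdropper, and can be strictly suboptimal with two legitimate receivers.

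## I. Introduction

In compressed sensing, a sparse vector is observed through noisy linear measurements. When that vector is a codeword, the measurement device becomes a communication channel, and one may ask for its capacity under various assumptions on who controls or knows the sparsity pattern [1], [2].

For i.i.d. inputs, the mutual information rate of this channel was predicted by the replica method [3], [4]. The prediction has since been proved for Gaussian matrices [5]–[7]. Such a formula yields achievable rates. A converse must also deal with codes, whose coordinates are strongly dependent.

Huleihel, Merhav and Shamai [1] studied several coding problems for this channel. When the pattern is a state known non-causally to the transmitter, they left open the choice of the Gel'fand–Pinsker [8] auxiliary variable. For causal and unknown patterns they gave lower bounds. For a degraded wiretap channel they gave achievable rates, and they compared memoryless patterns with a parametric class of patterns with memory.

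Other work on secrecy with random matrices includes bounds for a noiseless sensing model [9], the capacity of degraded Rayleigh fading channels without a sparsity constraint [10], and large-system achievable rates [11]. With several receivers, one faces a compound wiretap channel. For general channels of that kind, the known capacity expression is multi-letter [12]. Single-letter solutions are known for degraded and other specially structured classes [13], [14].

We determine the following capacities, for a single block with i.i.d. Gaussian matrices that are unknown to the transmitter.

- Theorem 1 gives the capacities with non-causal, causal and no knowledge of an i.i.d. pattern, under a constraint on the radiated power. The last two are equal, and by Theorem 2 the first is strictly larger.
- Theorem 3 gives the secrecy capacity for any finite families of receivers, with a controlled or an unavailable pattern. One superposition layer per receiver suffices.
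- Corollary 2 and Theorem 4 show that memoryless signaling is optimal for one receiver and one eavesdropper, but not in general.

The secrecy converse rests on the following observation. After a code is split into subcodes, every receiver sees it through a scalar Gaussian channel at some effective signal-to-noise ratio (SNR). These SNRs depend on the code. They are nevertheless totally ordered, even when the receivers are not, and secrecy forces every eavesdropper below every legitimate receiver. The order produces a single Markov chain of auxiliary variables.

We use several known tools. The reduction to scalar channels combines the row-by-row analysis of [5], adaptive interpolation [15], and a partition into information-stable subcodes in the spirit of [16]. Our leave-one-out auxiliary variables are the extrinsic variables of EXIT analysis [17]. The codes use indirect decoding [14] and soft covering [18].

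Section II describes the model, and Section III provides the information rates we need. Section IV treats channel coding with states, Section V treats the wiretap channel, and Section VI concludes. Longer proofs are in the appendices.

## II. Model and Problem Formulation

Logarithms are natural, $\mathcal H_2$ is the binary entropy, and $\pi$ is the Bernoulli($p$) law. Auxiliary variables take values in standard Borel spaces.

A *receiver* is a pair $\rho=(q,\nu)$ of positive numbers, its sampling rate and its noise variance. When $\mathbf X\in\mathbb R^n$ is sent, it observes
$$
\mathbf Y_\rho=(\mathbf H,\ \mathbf H\mathbf X+\sqrt\nu\,\mathbf W).
$$
Here $\mathbf H$ is a $\lfloor qn\rfloor\times n$ matrix with i.i.d. $\mathcal N(0,1/n)$ entries, and $\mathbf W$ is standard Gaussian. They are independent of each other and of everything at the transmitter. The message $M$ is uniform on $\lceil\exp(nR)\rceil$ values, and the channel is used once. Reliability means that the error probability, averaged over $M$ and the channel, vanishes as $n\to\infty$.

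We compare this channel with the scalar channel $Z_\eta=\eta X+B_\eta$, where $B$ is an independent standard Brownian motion. It has SNR $\eta$, and $Z_\eta$ is a sufficient statistic for the path $Z_{\le\eta}$. Its coordinatewise vector version is $\mathbf Z_\eta$. Define
$$
\psi_\rho(\eta)=\frac12\Big[\nu\eta-q-q\log\frac{\nu\eta}{q}\Big],\qquad
\mathcal I_\rho(X|V)=\min_{\eta>0}\big[I(X;Z_\eta|V)+\psi_\rho(\eta)\big].
\tag{1}
$$
This is the real-valued replica formula with side information $V$. We omit $V$ when it is constant.

By the I-MMSE relation [19], the derivative of $I(X;Z_\eta|V)$ is $\frac12\mathrm{mmse}(X|V,Z_\eta)$. So if $\mathbb EX^2\le P$, all minimizers in (1) lie in $[q/(\nu+P),\,q/\nu]$. For a Markov chain $V\to V'\to X$, put
$$
\mathcal J_\rho(V'|V)=\mathcal I_\rho(X|V)-\mathcal I_\rho(X|V')\ge0 .
$$

## III. Mutual Information Rates

The replica formula cannot hold for all inputs, since a mixture of two sources gives an average of two minima. The next proposition shows that this is the only obstruction.

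We write $\imath$ for information densities. For a discrete variable $T$, let $I_T$ denote mutual information computed under the conditional law given $T$. It is a function of $T$.

**Proposition 1 (arbitrary inputs).** *Fix $P$ and finitely many receivers. For each $n$, let $(M,\mathbf X)$ be any pair of variables at the transmitter. Let $A$ stand for either $M$ or a constant.*

*(i) If $\mathbb E\|\mathbf X\|^2\le nP$, then*
$$I(\mathbf X;\mathbf Y_\rho|A)\le\min_\eta[I(\mathbf X;\mathbf Z_\eta|A)+n\psi_\rho(\eta)]+o(n).$$

*(ii) If $\|\mathbf X\|^2\le nP$ almost surely, there is a function $T$ of $(M,\mathbf X)$ with $H(T)=O(\log^3n)$ such that, for all the receivers and both choices of $A$,*
$$
\mathbb E\Big|I_T(\mathbf X;\mathbf Y_\rho|A)-\min_\eta\big[I_T(\mathbf X;\mathbf Z_\eta|A)+n\psi_\rho(\eta)\big]\Big|=o(n),
\tag{2}
$$
$$
\mathbb E\big|\imath(\mathbf X;O|A)-I_T(\mathbf X;O|A)\big|=o(n)
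\quad\text{for } O=\mathbf Y_\rho \text{ and for } O=\mathbf Z_\eta,\ \eta\le q/\nu .
\tag{3}
$$

*Proof.* See Appendix A. ∎

We call an event $\{T=t\}$ a *cell*. By Markov's inequality, finitely many nonnegative functions of $T$ with mean $o(n)$ are simultaneously $o(n)$ in some cell. Under the conditional law in a cell, put
$$
F(\eta)=\tfrac1nI(\mathbf X;\mathbf Z_\eta),\qquad F_M(\eta)=\tfrac1nI(\mathbf X;\mathbf Z_\eta|M),
$$
$$
\alpha_\rho=\min(F+\psi_\rho),\qquad\beta_\rho=\min(F_M+\psi_\rho).
$$
We always choose a cell in which the errors in (2) are $o(n)$. In that cell,
$$
\tfrac1nI(M;\mathbf Y_\rho)=\alpha_\rho-\beta_\rho+o(1).
\tag{4}
$$

For memoryless inputs we recover the formula of [5]–[7], in the form needed for coding.

**Corollary 1 (memoryless inputs).** *Let $(V_i,X_i)$ be i.i.d. with $\mathbb EX^2<\infty$. Then $\frac1n\imath(\mathbf X;\mathbf Y_\rho|\mathbf V)\to\mathcal I_\rho(X|V)$ in probability, and its mean has the same limit.*

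*Proof.* The event $\|\mathbf X\|^2\le n(\mathbb EX^2+1)$ has probability tending to one. Conditioning on it changes each information density by the information density of its indicator, which is $O(1)$ in $L^1$. Apply Proposition 1 to the conditional law, with $M=\mathbf V$.

The law of large numbers and (3) give $\frac1nI_T(\mathbf X;\mathbf Z_\eta|\mathbf V)\to I(X;Z_\eta|V)$ in probability. The convergence is uniform in $\eta\le q/\nu$, because these functions are equi-Lipschitz. Now (2) and (3) give the first claim. The second follows from part (i) and Fatou's lemma. ∎

In particular, consider an i.i.d. chain $V\to V'\to X$. The information density between $\mathbf V'$ and $\mathbf Y_\rho$ given $\mathbf V$, divided by $n$, converges in probability to $\mathcal J_\rho(V'|V)$.

We need two more standard facts.

**Lemma 1 (continuity).** *On laws with $\mathbb EX^2\le P$, the functional $\mathcal I_\rho(X|V)$ is uniformly continuous in total variation. So is $I(V;S)$ for binary $S$.*

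*Proof.* Two laws at distance $\epsilon$ are mixtures with a common component of weight $1-\epsilon$. Let $I_0$ be the value of $I(X;Z_\eta|V)$ for that component. Reveal the mixture label and use the Gaussian bound on the other component. For both laws,
$$
0\le I(X;Z_\eta|V)-(1-\epsilon)I_0\le\mathcal H_2(\epsilon)+\tfrac\epsilon2\log(1+\eta P/\epsilon).
$$
The same argument applies to $H(S|V)$. ∎

Thus we may replace the input by zero with a small probability, at a small cost in every rate. This makes the power and sparsity constraints strict, or repairs a small violation of them.

**Lemma 2 (soft covering on a tree; cf. [18]).** *Let $\mathbf V_0\to\dots\to\mathbf V_L\to O$ be a Markov chain, with $L$ fixed. Draw a root from the law of $\mathbf V_0$. Grow a tree with $N_\ell$ nodes at level $\ell$, giving all nodes of a level equally many conditionally i.i.d. children. Suppose that, for some $\gamma>0$ and every $\ell\ge1$,*
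$$\mathbb P\{\imath(\mathbf V_\ell;O|\mathbf V_0)>\log N_\ell-n\gamma\}\to0.$$
*Then the output law of a uniformly chosen leaf approaches $P_{O|\mathbf V_0}$ in expected total variation.*

*Proof.* Put $\lambda_\ell=dP_{O|\mathbf V_\ell}/dP_{O|\mathbf V_0}$. The output density is the average of $\lambda_L$ over the leaves. Keep a term only if $\lambda_\ell\le N_\ell\exp(-n\gamma)$ along its whole path. The discarded mass has vanishing expectation.

Fix the root and the output. Leaves that share only the root give independent terms. A fraction at most $1/N_\ell$ of the pairs of leaves have their last common node at level $\ell\ge1$. For such a pair, the expected product is at most
$$\mathbb E[\lambda_\ell^2\,1\{\lambda_\ell\le N_\ell\exp(-n\gamma)\}]\le N_\ell\exp(-n\gamma).$$
So the truncated average has variance at most $L\exp(-n\gamma)$. ∎

## IV. Channel Coding

### A. Controlled sparsity pattern

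We first note the answer to a conjecture of [1]. Let $\mathbf X=\mathbf S\odot\mathbf U$, with i.i.d. Gaussian amplitudes $\mathbf U$ independent of $\mathbf S$. Let $\mathbf S$ have any law whose mean density tends to $p$. Throughout, $J$ is an independent uniform coordinate.

We have $I(\mathbf X;\mathbf Z_\eta)\le nI(X_J;Z_{\eta,J})$. Proposition 1(i) and Lemma 1 therefore bound the information rate by $\mathcal I_\rho(X)$ for a Bernoulli–Gaussian $X$. By Corollary 1, memoryless patterns attain this bound, so they are optimal among all patterns.

### B. The pattern as a channel state

Now let $\mathbf X=\mathbf S\odot\mathbf U$, where $\mathbf S\sim\pi^{\otimes n}$ with $0<p<1$. The pattern is independent of $M$ and unknown to the receiver. There is one receiver, so we drop $\rho$.

The encoder is deterministic and satisfies $\mathbb E\|\mathbf X\|^2\le nP$, where $P>0$. The amplitude $U_i$ is a function of $(M,\mathbf S)$, of $(M,S_1,\dots,S_i)$, or of $M$ alone. Call the three capacities $C_{\rm nc}$, $C_{\rm c}$ and $C_0$. Only radiated power is charged, which removes the gain that [1] obtains by saving power on inactive coordinates.

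For a scalar pair $(S,U)$ with $S\sim\pi$, put $X=SU$ and
$$
\begin{aligned}
\mathcal R(S,U)&=\mathcal I(X)-\mathcal I(X|U)-I(U;S)\\
&=\mathcal I(X)-\mathcal H_2(p)+\max_{\eta>0}\big[H(S|U,Z_\eta)-\psi(\eta)\big].
\end{aligned}
\tag{5}
$$

**Theorem 1 (capacity with a state pattern).** *In this model,*
$$
C_{\rm nc}=\sup_{P_{U|S}:\ \mathbb E[SU^2]\le P}\mathcal R(S,U),\qquad
C_{\rm c}=C_0=\sup_{U\perp S:\ \mathbb E[SU^2]\le P}\mathcal R(S,U).
$$

For Gaussian $U$ independent of $S$, the first two terms in the second line of (5) form the lower bound of [1]. The last term is what that bound loses. The bound is negative over a sizable range of parameters. In contrast, $\mathcal R\ge I(U;Z_{\eta})>0$ for this input, where $\eta$ attains $\mathcal I(X)$. The equality $C_{\rm c}=C_0$ has a scalar counterpart in [20].

*Proof. Achievability.* By Lemma 1, assume $\mathbb E[SU^2]<P$. Take $R'>I(U;S)$ and $R+R'<\mathcal I(X)-\mathcal I(X|U)$. For each message, draw $\lceil\exp(nR')\rceil$ i.i.d. codewords $\mathbf U$.

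In an ideal system, the encoder picks one of them uniformly, and $\mathbf S$ is drawn from $P_{S|U}^{\otimes n}$. Threshold decoding then succeeds, by Corollary 1. By Lemma 2, the law of $\mathbf S$ given the message is close to $\pi^{\otimes n}$.

The real encoder draws its codeword from the ideal posterior given $(M,\mathbf S)$, as in [21]. The two systems are then close in total variation. Send zero whenever $\|\mathbf S\odot\mathbf U\|^2>nP$, which has vanishing probability. Finally, fix the codebook and the encoder's randomness.

For $U\perp S$, use one codeword per message, and replace codewords with $\|\mathbf U\|^2>nP/p$ by zero. This needs no knowledge of $\mathbf S$.

*Converse.* Fix $\delta>0$. The event $\|\mathbf X\|^2\le n(P+\delta)$ has probability at least $\delta/(P+\delta)$. Condition on it; the error probability still vanishes. Apply Proposition 1, and choose a cell of probability $\exp(-o(n))$ in which $H(M|\mathbf Y)=o(n)$. From now on we work in this cell.

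The law of $(M,\mathbf S)$ has divergence $o(n)$ from the original one. Hence $H(M)=nR-o(n)$, and
$$\Lambda:=D(P_{\mathbf S|M}\|\pi^{\otimes n}|P_M)=o(n).$$
Write $(X,S)=(X_J,S_J)$, so that $\mathbb P(S=1)=p+o(1)$. Let $\eta$ attain $\beta$, and write $Z_i=Z_{\eta,i}$ and $Z=Z_J$. Since $\alpha\le\mathcal I(X)$, equation (4) gives
$$
R\le\mathcal I(X)-F_M(\eta)-\psi(\eta)+o(1).
\tag{6}
$$

In the non-causal case, put $V_i=(M,Z^{i-1},S_{i+1}^n)$ and $V=(J,V_J)$. The chain rule and Csiszár's sum identity give
$$
\begin{aligned}
nF_M(\eta)&=\sum_i\big[I(X_i;Z_i|V_i)+I(S_{i+1}^n;Z_i|M,Z^{i-1})\big]\\
&=\sum_i\big[I(X_i;Z_i|V_i)+I(Z^{i-1};S_i|M,S_{i+1}^n)\big]\\
&=\sum_i\big[I(X_i;Z_i|V_i)+D(P_{S_i|V_i}\|\pi|P_{V_i})\big]-\Lambda .
\end{aligned}
$$
Therefore
$$
F_M(\eta)\ge I(X;Z|V)+I(V;S)-o(1).
\tag{7}
$$

In the causal case, put $V=(J,M,Z^{J-1})$. Then $F_M(\eta)=I(X;Z|V)$. Since $Z^{i-1}$ is a function of $(M,S^{i-1})$ and independent noise, $I(V;S)\le\Lambda/n$. So (7) holds again, now with $I(V;S)=o(1)$.

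It remains to replace $V$ by an amplitude. Given $V$, draw $U$ independently of $S$ from the law of $X$ given $(V,S=1)$. Then $(V,S,SU)$ has the law of $(V,S,X)$, so we may take $X=SU$. We get
$$
\begin{aligned}
I(X;Z|V)+I(V;S)&\ge I(X;Z|V,U)+I(V,U;S)=I(S;V,U,Z)\\
&\ge I(S;U,Z)=I(X;Z|U)+I(U;S).
\end{aligned}
$$
With (6) and (7), this gives $R\le\mathcal I(X)-\mathcal I(X|U)-I(U;S)+o(1)$.

In the non-causal case, reset the law of $S$ to $\pi$ and keep $P_{U|S}$. In the causal case $I(U;S)\le I(V;S)=o(1)$, and we replace the joint law by $\pi\times P_{U|S=1}$. Either change is $o(1)$ in total variation and leaves $\mathbb E[SU^2]\le P+\delta+o(1)$. Apply Lemma 1, and let $n\to\infty$ and then $\delta\to0$. Since $C_0\le C_{\rm c}$, the proof is complete. ∎

The law of $U$ given $S=0$ has no effect on the transmitted signal. A non-causal encoder can therefore tune it freely, and this always pays.

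**Theorem 2 (non-causal knowledge helps).** *For all $q,\nu,P>0$ and $0<p<1$, we have $C_{\rm nc}>C_0$.*

*Proof.* See Appendix B. ∎

## V. The Wiretap Channel

Let $\mathcal B$ and $\mathcal E$ be finite nonempty sets of legitimate receivers and eavesdroppers. A rate is achievable if some sequence of stochastic encoders is reliable for every $b\in\mathcal B$ and satisfies $I(M;\mathbf Y_e)=o(n)$ for every $e\in\mathcal E$. The secrecy capacity is denoted by $C_s$. We consider two models, with $0<p\le1$ and $P>0$.

- **Controlled pattern.** The encoder chooses $\mathbf X$, with at most $pn$ nonzero entries and $\|\mathbf X\|^2\le nP$. A scalar $X$ is *admissible* if $\mathbb P(X\ne0)\le p$ and $\mathbb EX^2\le P$.
- **Unavailable pattern.** The encoder chooses $\mathbf U$ with $\|\mathbf U\|^2\le nP/p$, and $\mathbf X=\mathbf S\odot\mathbf U$ for an independent $\mathbf S\sim\pi^{\otimes n}$ known to nobody. A scalar $X=SU$ is *admissible* if $\mathbb EU^2\le P/p$, and $S\sim\pi$ is independent of $U$ and the auxiliary variables jointly.

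### A. Secrecy capacity

**Theorem 3 (compound secrecy capacity).** *In either model, $C_s$ is the supremum of the rates $R$ for which there exist*

- *an admissible $X$;*
- *variables $V_\rho$, $\rho\in\mathcal B\cup\mathcal E$, which in some order form a Markov chain ending in $X$, with every $V_e$ preceding every $V_b$;*
- *real numbers $r_\rho$,*

*such that*
$$
\mathcal J_e(V_b|V_e)\ \le\ r_b-r_e\ \le\ \mathcal J_b(V_b|V_e)-R
\qquad\text{for all } b\in\mathcal B,\ e\in\mathcal E.
\tag{8}
$$
*Every rate below $C_s$ is also achievable with $\|P_{M\mathbf Y_e}-P_MP_{\mathbf Y_e}\|_{\rm TV}\to0$ for all $e$.*

Here $r_b-r_e$ is the rate of the randomness injected between two layers of the code. It must be large enough to saturate eavesdropper $e$, and small enough to leave rate $R$ for receiver $b$.

*Proof.* Achievability is proved in Appendix C. For the converse, let $R>0$ be achievable and apply Proposition 1. Since $H(T)=o(n)$, we can choose a cell in which
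$$H(M)=nR-o(n),\qquad H(M|\mathbf Y_b)=o(n),\qquad I(M;\mathbf Y_e)=o(n)$$
for all $b$ and $e$. We work in this cell. By (4),
$$
\alpha_b-\beta_b\ge R-o(1),\qquad\alpha_e-\beta_e\le o(1).
\tag{9}
$$

*Step 1: ordering the receivers.* Let $\eta_e$ minimize $F+\psi_e$, and let $\eta_b$ minimize $F_M+\psi_b$. Using these as trial points in the other two minima gives
$$
(F-F_M)(\eta_e)\le\alpha_e-\beta_e,\qquad(F-F_M)(\eta_b)\ge\alpha_b-\beta_b .
$$
The function $F-F_M=\frac1nI(M;\mathbf Z_\eta)$ is nondecreasing. By (9), for large $n$ we have $\eta_e<\eta_b$ for all $e$ and $b$.

*Step 2: the auxiliary variables.* Let $\mathbf Z^{\setminus J}_{\le\eta}$ be the paths, up to time $\eta$, of all coordinates except $J$. Put
$$
X=X_J,\qquad V_e=(J,\mathbf Z^{\setminus J}_{\le\eta_e}),\qquad V_b=(J,M,\mathbf Z^{\setminus J}_{\le\eta_b}).
$$
Sort these variables by $\eta_\rho$. By Step 1, the eavesdroppers come first and each variable is a function of the next. So they form a chain of the required kind.

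*Step 3: tangent bounds.* Write $Z_\eta=Z_{\eta,J}$; its noise is independent of $X$ and the auxiliary variables. The I-MMSE relation gives
$$2F'(\eta)=\mathrm{mmse}(X|J,\mathbf Z^{\setminus J}_{\le\eta},Z_\eta).$$
This is at most $\mathrm{mmse}(X|V_e,Z_\eta)$ for $\eta\ge\eta_e$, and at least that for $\eta\le\eta_e$. Hence $F(\eta)-I(X;Z_\eta|V_e)$ attains its maximum at $\eta_e$. Call that maximum $r_e$.

In the same way, $F_M(\eta)-I(X;Z_\eta|V_b)$ attains its maximum $r_b$ at $\eta_b$. Adding $\psi_\rho$ and minimizing over $\eta$, we get for every receiver $\rho$
$$
\alpha_\rho\le r_e+\mathcal I_\rho(X|V_e),\qquad\beta_\rho\le r_b+\mathcal I_\rho(X|V_b).
$$
The first is an equality for $\rho=e$, and the second is an equality for $\rho=b$.

*Step 4: conclusion.* Combining Step 3 with (9),
$$
r_e+\mathcal I_e(X|V_e)=\alpha_e\le\beta_e+o(1)\le r_b+\mathcal I_e(X|V_b)+o(1),
$$
$$
R+r_b+\mathcal I_b(X|V_b)=R+\beta_b\le\alpha_b+o(1)\le r_e+\mathcal I_b(X|V_e)+o(1).
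$$
These are the inequalities (8) up to $o(1)$. Increasing all the $r_b$ by $o(1)$ gives (8) at rate $R-o(1)$. In the controlled model $X$ is admissible, so we are done.

In the unavailable model, $X=S_JU_J$. Appendix C shows that, for any fixed $\bar\eta$,
$$
\sum_iI\big(S_i;M,\mathbf U,T,\mathbf Z^{\setminus i}_{\le\bar\eta}\big)=o(n)
\tag{10}
$$
under the original law. Take $\bar\eta=\max_\rho q/\nu$. We may then choose the cell so that, in addition, the conditional law of $S_J$ given $U_J$ and the auxiliary variables has average divergence $o(1)$ from $\pi$. Replace $S_J$ by an independent copy of $\pi$. The new input is admissible. By Pinsker's inequality and Lemma 1, each term of (8) changes by $o(1)$. ∎

### B. When are memoryless inputs optimal?

The standard compound wiretap rate [13], evaluated for product inputs with a public time-sharing variable $V$, is
$$
R_{\rm mem}=\sup_{V\to V'\to X}\Big[\min_b\mathcal J_b(V'|V)-\max_e\mathcal J_e(V'|V)\Big],
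$$
where $X$ is admissible. With one receiver of each kind, the numbers $r_\rho$ can be eliminated from (8), which gives the following.

**Corollary 2 (one receiver, one eavesdropper).** *If $|\mathcal B|=|\mathcal E|=1$, then $C_s=R_{\rm mem}$ in both models, whether or not the channel is degraded.*

Without a sparsity constraint, the compound problem becomes finite-dimensional. Put
$$G_\rho(u)=\min_\eta\big[\tfrac12\log(1+\eta u)+\psi_\rho(\eta)\big].$$

**Corollary 3 (Gaussian layers).** *If $p=1$, then $C_s$ is the supremum of the rates $R$ for which there are numbers $r_\rho$ and $u_\rho$ such that, for all $b$ and $e$, we have $0\le u_b\le u_e\le P$ and*
$$
G_e(u_e)-G_e(u_b)\le r_b-r_e\le G_b(u_e)-G_b(u_b)-R .
$$

The extra layers cannot be dispensed with.

**Theorem 4 (memoryless inputs can fail).** *Let $p=1$, $\mathcal E=\{(\frac12,\frac14)\}$ and $\mathcal B=\{(q_1,\frac14),(1,1)\}$. There are $P>\frac34$ and $q_1>\frac12$ for which $C_s>R_{\rm mem}$.*

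Both results are proved in Appendix D. In the example, the second legitimate receiver needs artificial noise, while the first is harmed by it. The remedy, as in [14], is to draw the noise from a codebook that the first receiver can resolve.

## VI. Conclusions

For a single block with i.i.d. Gaussian sensing matrices, we found the capacity when the sparsity pattern is a state. We also found the secrecy capacity for any finite set of receivers when the pattern is controlled or unavailable. Our results do not cover the wiretap channel with a non-causally known but uncontrolled pattern. Nor do they cover non-Gaussian matrices, or coding over many independent matrices.

## Appendix A: Proof of Proposition 1

Constants $C$ depend only on $P$ and the receivers. Fix a receiver, and put $K=\lfloor qn\rfloor$ and $\bar\eta=q/\nu+2$. Let $O_{k,\eta}$ consist of the first $k$ rows of $\mathbf H$, their outputs, and the path $\mathbf Z_{\le\eta}$. Define
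$$
\imath_{k,\eta}=\imath(\mathbf X;O_{k,\eta}|A),\qquad I_k(\eta)=\mathbb E\,\imath_{k,\eta},
$$
$$
\xi=\mathbf X-\mathbb E[\mathbf X|A,O_{k,\eta}],\qquad m_k(\eta)=\tfrac1n\mathbb E\|\xi\|^2\le P .
$$
Let $\xi'$ be a conditionally independent copy of $\xi$, given $(A,O_{k,\eta})$.

**Step 1: increments.** The I-MMSE relation and its derivative (see [19], [22], [5]) read
$$
I_k'=\tfrac n2m_k,\qquad-nm_k'=\mathbb E(\xi\cdot\xi')^2 .
\tag{11}
$$
Thus $I_k$ is concave in $\eta$.

Let $\mathbf h$ and $w$ be the next row and its noise. Let $f$ be the conditional density of $\mathbf h\cdot\xi+\sqrt\nu\,w$ given $(\mathbf h,A,O_{k,\eta})$, and let $\varphi$ be the $\mathcal N(0,\nu+m_k)$ density. Computing the differential entropy of the new output gives
$$
I_{k+1}-I_k=\tfrac12\log(1+m_k/\nu)-\kappa_k,\qquad\kappa_k(\eta)=\mathbb E\,D(f\|\varphi)\ge0 .
\tag{12}
$$

**Step 2: two interpolation paths.** Put $\phi(v)=\psi(qv)/q$. This function is convex and nonnegative, and
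$$\tfrac12\log(1+m/\nu)-\tfrac{vm}2\le\phi(v),$$
with equality at $v=1/(\nu+m)$. Fix $0<\epsilon\le\frac12$, draw $\eta_K$ uniformly from $[\epsilon,2\epsilon]$, and set $\eta_{k-1}=\eta_k+v_k/n$.

For the upper bound, take $v_k=v$ constant, in $[1/(\nu+P),1/\nu]$. By (11) and (12),
$$
I_k(\eta_k)-I_{k-1}(\eta_{k-1})\le\phi(v)+\tfrac v2\big[m_{k-1}(\eta_k)-m_{k-1}(\eta_k+v/n)\big].
$$
The bracket has mean at most $Pv/(n\epsilon)$, because $m_{k-1}$ is monotone. Summing over $k$,
$$I_K(0)\le I_0(qv)+n\psi(qv)+C(n\epsilon+1/\epsilon).$$
Taking $\epsilon=n^{-1/2}$ proves part (i).

For the lower bound, take $v_k=1/(\nu+m_{k-1}(\eta_k))$. Concavity and (12) give
$$
I_k(\eta_k)-I_{k-1}(\eta_{k-1})\ge\phi(v_k)-\kappa_{k-1}(\eta_k).
$$
Since $m_{k-1}$ is nonincreasing, each map $\eta_k\mapsto\eta_{k-1}$ is expanding. So every $\eta_k$ has density at most $1/\epsilon$. Sum over $k$, apply Jensen's inequality to $\phi$, and average over $\eta_K$:
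$$
I_K(0)\ge\min_\eta[I_0(\eta)+n\psi(\eta)]-C(n\epsilon+1)-\frac1\epsilon\sum_{k<K}\int_0^{\bar\eta-1}\kappa_k(\eta)\,d\eta .
\tag{13}
$$

**Step 3: concentration makes $\kappa_k$ small.** Assume from now on that $\|\mathbf X\|^2\le nP$. Put
$$
\omega=\sup_{k\le K,\ \eta\le\bar\eta}\tfrac1n\mathbb E|\imath_{k,\eta}-I_k(\eta)|,\qquad
\zeta=\mathbb E\big|\tfrac1n\|\xi\|^2-m_k\big|+\tfrac1n\mathbb E|\xi\cdot\xi'| .
$$
Write $D(f\|\varphi)=\int[f\log(f/\varphi)-f+\varphi]\,dy$, and let $L\ge1$. On $|y|\le L$, the integrand is at most $(f-\varphi)^2/\varphi$. On $|y|>L$, it is at most $C(1+y^2)f+\varphi$, because $f\le(2\pi\nu)^{-1/2}$. Also $\mathbb E\int y^4f\le C$. Hence
$$\kappa_k\le C/L^2+C_L\,\mathbb E\|f-\varphi\|_2^2.$$
Let $g(s)$ be the $\mathcal N(0,s)$ density at zero. Averaging over $\mathbf h$ gives
$$
\mathbb E\|f-\varphi\|_2^2=\mathbb E\Big[g\big(2\nu+\tfrac1n\|\xi-\xi'\|^2\big)-2g\big(2\nu+m_k+\tfrac1n\|\xi\|^2\big)+g(2\nu+2m_k)\Big]\le C\zeta .
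$$

By (11) and Cauchy–Schwarz, the second term of $\zeta$ has integral at most $C/\sqrt n$ over $\eta$. For the first term we use the pointwise I-MMSE identity [23], which follows from Itô's formula:
$$
\imath_{k,\eta+\delta}-\imath_{k,\eta}=\int_\eta^{\eta+\delta}\xi_s\cdot d\mathbf B_s+\frac12\int_\eta^{\eta+\delta}\|\xi_s\|^2ds,\qquad0<\delta\le1 .
$$
The stochastic integral has second moment at most $nP$. By orthogonality, $\mathbb E\|\xi_s-\xi_\eta\|^2=n[m_k(\eta)-m_k(s)]$ for $s\ge\eta$. It follows that
$$
\mathbb E\big|\tfrac1n\|\xi_\eta\|^2-m_k(\eta)\big|\le\frac C\delta(\omega+n^{-1/2})+C\sqrt{m_k(\eta)-m_k(\eta+\delta)} .
$$
The expression under the root has integral at most $P\delta$. Therefore
$$
\int_0^{\bar\eta-1}\kappa_k\,d\eta\le\frac C{L^2}+C_L\Big[\frac{\omega+n^{-1/2}}\delta+\sqrt\delta\Big].
$$
In (13), choose $\epsilon$ small, then $L$ large, then $\delta$ small. Together with part (i), this shows that
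$$\tfrac1n\Big|I_K(0)-\min_\eta[I_0(\eta)+n\psi(\eta)]\Big|\to0$$
as $\omega\to0$ and $n\to\infty$, uniformly over the laws of $(A,\mathbf X)$.

**Step 4: construction of $T$.** Let $\mu$ be the law of $\mathbf X$ given $A$. For $\eta>0$, put
$$
\mathbf r(\mathbf x)=\Big(\mathbf W+\mathbf H(\mathbf X-\mathbf x)/\sqrt\nu,\ \ \mathbf B_\eta/\sqrt\eta+\sqrt\eta\,(\mathbf X-\mathbf x)\Big),
$$
using the first $k$ rows. For $\eta=0$, omit the second component. Then
$$
\imath_{k,\eta}=-\log\int\exp\big(-\tfrac12\|\mathbf r(\mathbf x)\|^2\big)\mu(d\mathbf x)-\tfrac12\|\mathbf r(\mathbf X)\|^2 .
$$
Fix $(A,\mathbf X)$, and view this as a function of the standard Gaussians $(\sqrt n\,\mathbf H,\mathbf W,\mathbf B_\eta/\sqrt\eta)$. Its squared gradient is at most $C\langle\|\mathbf r\|^2\rangle+C\|\mathbf r(\mathbf X)\|^2$, where $\langle\cdot\rangle$ is the posterior average.

The posterior weight decreases in $\|\mathbf r\|$, so $\langle\|\mathbf r\|^2\rangle\le\int\|\mathbf r\|^2d\mu$. The squared gradient thus has mean at most $Cn$, and the Gaussian Poincaré inequality gives
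$$\mathrm{Var}(\imath_{k,\eta}|A,\mathbf X)\le Cn.$$
The conditional mean $d_{k,\eta}=\mathbb E[\imath_{k,\eta}|A,\mathbf X]$ is a divergence. By convexity it lies in $[0,Cn]$.

Take a grid of $O(\log^2n)$ points $(k,\eta)$, with mesh $O(n/\log n)$ in $k$ and $O(1/\log n)$ in $\eta$. Let $T$ list the integers $\lfloor d_{k,\eta}\rfloor$ over the grid, the receivers and both choices of $A$. Then $H(T)=O(\log^3n)$.

Every information density $\jmath$ satisfies $\mathbb E|\jmath|\le\mathbb E\jmath+2$, since $\mathbb E\exp(-\jmath)\le1$. The information density within a cell is $\imath^T_{k,\eta}=\imath_{k,\eta}-\imath(T;O_{k,\eta}|A)$. So
$$
\mathbb E|\imath^T_{k,\eta}-\imath_{k,\eta}|\le H(T)+2 .
\tag{14}
$$
At a grid point, $\imath^T_{k,\eta}$ is therefore within $C\sqrt n$ in $L^1$ of a function of $T$. Hence it is within $2C\sqrt n$ of its conditional mean given $T$.

Within any cell, the increment from the nearest lower grid point to an arbitrary $(k,\eta)$ is a conditional information density. By (11) and (12), its mean is $O(n/\log n)$. So the value $\omega_T$ of $\omega$ in the cell satisfies
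$$
\mathbb E\,\omega_T=O\big(n^{-1/2}\log^2n+1/\log n\big)\to0 .
$$
Step 3 now gives (2), since both terms in (2) are bounded by $Cn$. The bound on $\mathbb E\,\omega_T$ and (14) give (3). ∎

## Appendix B: Proof of Theorem 2

The laws with $\mathbb EU^2\le P/p$ form a weakly compact set. On it, $I(SU;Z_\eta)$ is weakly continuous [24]. So is $I(SU;Z_\eta|U)$, which is the mean of a bounded continuous function of $U$. Both are equi-Lipschitz in $\eta$. Hence some $U\perp S$ attains $C_0$. It is not identically zero, since $C_0>0$.

*We first show that $|U|$ is not constant.* Suppose that $|U|=a>0$. For large $c$, put
$$\epsilon=\exp(-c^3),\qquad\theta=1-\epsilon c^2/a^2.$$
Let $Q$ be an independent Bernoulli($\epsilon$) variable. Set $U'=c$ if $Q=1$, and $U'=\sqrt\theta\,U$ otherwise. Then $\mathbb EU'^2\le a^2$, and $\mathcal I(SU'|U')\le\mathcal I(SU|U)+\epsilon\log2$.

Let $Z'=\sqrt\eta\,SU'+N$ with $N$ standard Gaussian. The following estimates are uniform over $\eta\in[q/(\nu+P),q/\nu]$ as $c\to\infty$. The event $Z'>\sqrt\eta\,c-\sqrt c$ has probability at least $p-o(1)$ given $Q=1$. Its overall probability is at most $\exp(-(1-o(1))\eta c^2/2)$. By data processing,
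$$
I(Q;Z')\ge\epsilon D(P_{Z'|Q=1}\|P_{Z'})\ge(1-o(1))\,\epsilon p\eta c^2/2 .
$$
The linear estimation bound on the MMSE gives
$$
I(SU';Z'|Q)\ge I(SU;Z_\eta)-\frac{\epsilon p\eta c^2}{2(1+\theta\eta pa^2)}-O(\epsilon).
$$
Adding the two bounds, $\mathcal I(SU')-\mathcal I(SU)$ is at least a positive constant times $\epsilon c^2$. For large $c$ this exceeds $\epsilon\log2$, contradicting the optimality of $U$.

*We now improve $U$ non-causally.* Let $\eta$ attain the maximum in (5), and put
$$
d(u)=D\big(\mathcal N(0,1)\,\big\|\,(1-p)\mathcal N(0,1)+p\,\mathcal N(\sqrt\eta\,u,1)\big).
$$
This function is bounded. It is strictly increasing in $|u|$, because adding Gaussian noise strictly reduces the divergence between distinct laws of this form. Thus $\mathrm{Var}\,d(U)>0$.

Keep $P_{U|S=1}=P_U$, and give $P_{U|S=0}$ the density $1+t(\mathbb Ed(U)-d(u))$ with respect to $P_U$. The law of $SU$ is unchanged. Differentiating at $t=0$,
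$$
\frac{d}{dt}H(S|U,Z_\eta)=(1-p)\,\mathbb E\Big[\big(\mathbb Ed(U)-d(U)\big)\Big(\log\frac1{1-p}-d(U)\Big)\Big]=(1-p)\,\mathrm{Var}\,d(U)>0 .
$$
By (5) and Theorem 1, $C_{\rm nc}>C_0$. ∎

## Appendix C: Completion of the Proof of Theorem 3

**Achievability.** At an arbitrarily small cost in rate, we may assume that the inequalities in (8) and the input constraints are strict. For the constraints, use Lemma 1 and reveal the zeroing event to all auxiliary variables.

Number the variables $V_1,\dots,V_L$ along the chain, with the eavesdroppers' variables in positions $1,\dots,s$. Put $\Phi_\rho(\ell)=r_\ell+\mathcal I_\rho(X|V_\ell)$. Then (8) implies
$$
\min_{\ell\le s}\Phi_e(\ell)<\min_{\ell>s}\Phi_e(\ell),\qquad
R+\min_{\ell>s}\Phi_b(\ell)<\min_{\ell\le s}\Phi_b(\ell).
\tag{15}
$$
It also implies $r_b>r_e$ for all $b$ and $e$.

Delete any layer for which a later layer of the same group has a smaller or equal $r$. The later layer has a smaller or equal $\Phi_\rho$ for every $\rho$, so (15) is preserved. After renumbering and shifting, $0=r_1<\dots<r_L$.

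*Code.* Layer 1 is a single i.i.d. sequence. Each node of layer $\ell-1$ has $\lceil\exp(n(r_\ell-r_{\ell-1}))\rceil$ children, drawn independently from $P_{V_\ell|V_{\ell-1}}^{\otimes n}$. At layer $s+1$, it has this many children for each message.

The encoder picks a uniform leaf belonging to its message, and draws $\mathbf X$ (or $\mathbf U$) memorylessly from it. If the result violates a constraint, it sends zero. This has vanishing probability, so it may be ignored in the total variation estimates below.

*Decoding.* Let $\ell^*$ minimize $\Phi_b$ over $\ell>s$. Receiver $b$ accepts a node of layer $\ell^*$ if, for every $\ell\le s$,
$$
\imath(\mathbf V_{\ell^*};\mathbf Y_b|\mathbf V_\ell)>n(R+r_{\ell^*}-r_\ell+\gamma),
$$
where $\mathbf V_\ell$ is the node's ancestor. It outputs the message of an accepted node. For small $\gamma>0$, the true node is accepted with probability tending to one, by (15) and Corollary 1.

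A node with a wrong message leaves the true path after some layer $\ell\le s$. For each such $\ell$ there are $O(\exp(n(R+r_{\ell^*}-r_\ell)))$ nodes. Each is independent of $\mathbf Y_b$ given the common ancestor. By Markov's inequality, it is accepted with probability at most $\exp(-n(R+r_{\ell^*}-r_\ell+\gamma))$. So the error probability vanishes.

*Secrecy.* Let $\ell_0$ be the last minimizer of $\Phi_e$. By (15), $\ell_0\le s$. Also
$$r_\ell-r_{\ell_0}>\mathcal J_e(V_\ell|V_{\ell_0})\qquad\text{for all }\ell>\ell_0.$$
Fix a message and a node of layer $\ell_0$. By Corollary 1, the corresponding subtree satisfies the hypothesis of Lemma 2. Its output law is therefore close to $P_{\mathbf Y_e|\mathbf V_{\ell_0}}$, which does not depend on the message.

Averaging over nodes and messages gives secrecy in expected total variation. Some codebook meets all the finitely many requirements at once. Since $M$ takes $\exp(O(n))$ values, secrecy in total variation implies $I(M;\mathbf Y_e)=o(n)$. ∎

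**Proof of (10).** Fix $a>0$ and condition on $(M,\mathbf U)$, of which $\mathbf S$ is independent. At most $nP/(pa^2)$ coordinates have $|U_i|>a$. Each contributes at most $\log2$ to (10).

For any other coordinate, the two laws of the $i$th path given $S_i$ share a component of mass $\epsilon=\epsilon(a,\bar\eta)>0$. So this path can be generated from $\tilde S_i$, a copy of $S_i$ that is erased independently with probability $\epsilon$. For the large coordinates, put $\tilde S_i=S_i$.

Given $\tilde{\mathbf S}$, the erased symbols are independent. Their mutual informations with $T$ therefore sum to at most the conditional entropy of $T$. Averaging over the erasures,
$$
\epsilon\sum_{i:|U_i|\le a}I(S_i;T|\tilde{\mathbf S}^{\setminus i})\le H(T),
$$
where both sides are computed for the given $(M,\mathbf U)$. Each summand equals $I(S_i;T,\tilde{\mathbf S}^{\setminus i})$, which is at least $I(S_i;T,\mathbf Z^{\setminus i}_{\le\bar\eta})$.

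After averaging over $(M,\mathbf U)$, the sum in (10) is at most $H(T)/\epsilon+nP\log2/(pa^2)$. Divide by $n$, and let $n\to\infty$ and then $a\to\infty$. ∎

## Appendix D: Proofs of Corollary 3 and Theorem 4

We use the single-crossing property of [22]. For a scalar pair $(V,X)$ with $\mathbb EX^2\le P$, let $m(\eta)=\mathrm{mmse}(X|V,Z_\eta)$. Define $u(V,\eta)$ by $m=u/(1+\eta u)$.

Since $-m'=\mathbb E[\mathrm{Var}(X|V,Z_\eta)^2]\ge m^2$, the function $u(V,\cdot)$ is nonincreasing and at most $P$. It can only decrease when $V$ is refined. For fixed $u=u(V,\eta_0)$, it follows that $I(X;Z_\eta|V)-\frac12\log(1+\eta u)$ is maximal at $\eta=\eta_0$. Taking $\eta_0$ to attain $\mathcal I_\rho(X|V)$, we get, for every receiver $\sigma$,
$$
\mathcal I_\sigma(X|V)-\mathcal I_\rho(X|V)\le G_\sigma(u)-G_\rho(u).
\tag{16}
$$

**Proof of Corollary 3.** For achievability, use a Gaussian chain with $X\sim\mathcal N(0,P)$ and $\mathrm{Var}(X|V_\rho)=u_\rho$.

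Conversely, suppose that (8) holds with $R>0$. Let $\eta_\rho$ attain $\mathcal I_\rho(X|V_\rho)$, and put
$$
u_\rho=u(V_\rho,\eta_\rho),\qquad r'_\rho=r_\rho+\mathcal I_\rho(X|V_\rho)-G_\rho(u_\rho).
$$
By (16), $r'_\rho+G_\sigma(u_\rho)\ge r_\rho+\mathcal I_\sigma(X|V_\rho)$, with equality for $\sigma=\rho$. So (8) implies the displayed inequalities of the corollary, with $r'$ in place of $r$. Moreover,
$$
0<\mathcal J_b(V_b|V_e)-\mathcal J_e(V_b|V_e)\le I(V_b;Z_{\eta_b}|V_e)-I(V_b;Z_{\eta_e}|V_e).
$$
Hence $\eta_e<\eta_b$, and so $u_b\le u(V_b,\eta_e)\le u_e$. ∎

**Proof of Theorem 4.** Label the legitimate receivers $1=(q_1,\frac14)$ and $2=(1,1)$, and put $\Delta_b=G_b-G_e$. We have $G_\rho'(u)=\eta/(2(1+\eta u))$, where $\eta$ is the unique solution of
$$\nu\eta+\frac{\eta u}{1+\eta u}=q.$$
So $\Delta_1$ is strictly increasing. The solutions for receivers $2$ and $e$ cross only at $u=\frac34$, where $\eta=\frac23$. Thus $\Delta_2$ strictly decreases on $[0,\frac34]$ and strictly increases afterwards.

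Choose $P>\frac34$ so close to $\frac34$ that $\Delta_2\le0$ on $[0,P]$. Then choose $q_1>\frac12$ so close to $\frac12$ that $\Delta_1(P)\le\Delta_2(P)-\Delta_2(\frac34)$. Corollary 3, with $(u_e,u_1,u_2)=(P,0,\frac34)$, gives $C_s\ge\Delta_1(P)>0$.

Suppose that $R_{\rm mem}\ge\Delta_1(P)$, and take a maximizing sequence of chains $V\to V'\to X$. Two applications of (16) give
$$
\mathcal J_1(V'|V)-\mathcal J_e(V'|V)\le\Delta_1(P)-\Delta_1(u),
$$
where $u=u(V',\eta_1)$ and $\eta_1\le4q_1$ attains $\mathcal I_1(X|V')$. Hence $u\to0$, and so $\mathrm{mmse}(X|V',Z_{\eta_1})\to0$.

Let $X'$ be a conditionally independent copy of $X$ given $V'$, and put $\Xi=X-X'$. The MMSE is half the mean squared distance between two posterior samples. By Cauchy–Schwarz, the density of that pair with respect to two prior samples is at least $\exp(-\eta_1(x-x')^2/4)$. Thus
$$
\mathrm{mmse}(X|V',Z_{\eta_1})\ge\tfrac12\mathbb E\big[\Xi^2\exp(-\eta_1\Xi^2/4)\big].
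$$
Since $\mathbb E\Xi^2\le4P$, this forces $\Xi\to0$ in probability. As $\psi_e(2)=0$, we obtain
$$
\mathcal I_e(X|V')\le I(X;Z_2|V')\le I(\Xi;\sqrt2\,\Xi+N)\to0,
$$
where $N$ is standard Gaussian. The limit follows by truncating $\Xi$, as in Lemma 1. Using (16) once more,
$$
\mathcal J_2(V'|V)-\mathcal J_e(V'|V)\le\max_{0\le u\le P}\Delta_2(u)+\mathcal I_e(X|V')\to0 .
$$
This contradicts $R_{\rm mem}\ge\Delta_1(P)>0$. Hence $R_{\rm mem}<\Delta_1(P)\le C_s$. ∎
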